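# Randomization Accelerates Parallel Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many rounds of parallel first-order queries are needed to solve a minimax problem whose objective is smooth, strongly convex in $x$ and concave in $y\in\mathbb R^n$ on the whole space. Known methods need $\tilde O(\sqrt{\kappa_x\kappa_y})$ rounds, or $\tilde O(\sqrt{n\kappa_x})$ when $n\le\kappa_x$, where $\kappa_x,\kappa_y$ are the condition numbers. We give a randomized algorithm that needs $\tilde O(\sqrt{\kappa_x}+n^{3/4}\kappa_x^{1/4})$ rounds. Its number of queries per round is polynomial in $n$, $\kappa_x$ and the inverse relative accuracy, and independent of the dimension of $x$. For $\kappa_x\ge n^3$ and high-dimensional $x$, this matches the lower bound for plain minimization up to logarithmic factors.

Randomness is necessary for this speedup. If $\kappa_x\ge\min\{\kappa_y,n\}$ and $x$ is high-dimensional, every deterministic algorithm with polynomially many queries per round needs $\tilde\Omega(\sqrt{\kappa_x\min\{\kappa_y,n\}})$ rounds. The algorithm extends to convex-concave and nonconvex-concave problems on compact domains. All bounds count oracle calls and not arithmetic.

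## 1 Introduction

Let $\mathcal X\subset\mathbb R^m$ and $\mathcal Y\subset\mathbb R^n$ be compact convex sets and let $f$ be smooth. We consider the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y).\tag{1}$$

Lin, Jin and Jordan (2020) solved the strongly-convex-strongly-concave case with $\tilde O(\sqrt{\kappa_x\kappa_y})$ gradient evaluations. This is optimal when both dimensions are large (Zhang et al., 2019). Minimization alone costs $\tilde O(\sqrt{\kappa_x})$, so the maximizing player multiplies the cost by $\sqrt{\kappa_y}$. When that player has few variables, Fomin and Gasnikov (2026) reduce the multiplier to $\sqrt n$.

These methods evaluate gradients one after another. If many gradients can be evaluated at once, the relevant cost is the number of sequential rounds, and it is natural to ask:

**Can parallel queries make minimax optimization as fast as minimization?**

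This paper shows that, when $n\le\kappa_x^{1/3}$, the answer is yes for randomized algorithms and no for deterministic ones. Throughout, smoothness, convexity and concavity are assumed on the whole space.

Our first contribution is a randomized algorithm that solves strongly-convex-concave problems in $\tilde O(\sqrt{\kappa_x}+n^{3/4}\kappa_x^{1/4})$ rounds of polynomially many queries. Strong concavity is not needed. The maximizing player is represented by a Gaussian distribution, and one batch of samples describes the problem for all nearby Gaussians. We show that the total distance this Gaussian travels during an accelerated run is small.

Our second contribution is a lower bound. Suppose $\kappa_x\ge\min\{\kappa_y,n\}$ and $m$ is large. Then a deterministic algorithm with $Q$ queries per round needs $\sqrt{\kappa_x\min\{\kappa_y,n\}}$ rounds, up to a power of $\log(Q\kappa_x)$. So polynomial parallelism cannot improve the two sequential methods above by more than logarithmic factors unless it is combined with randomness. For $n=\kappa_y=\kappa_x^{1/3}$, the randomized and deterministic complexities are $\tilde\Theta(\kappa_x^{1/2})$ and $\tilde\Theta(\kappa_x^{2/3})$.

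**Table 1.** Rounds of first-order queries. Lower bounds assume large $m$ and polynomially many queries per round. Our upper bounds use such batches, while the earlier ones are sequential.

| Setting | Reference | Rounds |
|---|---|---|
| Strongly-convex-strongly-concave | Lin et al. (2020) | $\tilde O(\sqrt{\kappa_x\kappa_y})$ |
| | **Theorem 5.3** (deterministic, $\kappa_x\ge\min\{\kappa_y,n\}$) | $\tilde\Omega(\sqrt{\kappa_x\min\{\kappa_y,n\}})$ |
| Strongly-convex-concave | Fomin and Gasnikov (2026), $n\le\kappa_x$ | $\tilde O(\sqrt{n\kappa_x})$ |
| | **Theorem 5.1** (randomized) | $\tilde O(\sqrt{\kappa_x}+n^{3/4}\kappa_x^{1/4})$ |
| | Lower bound from minimization | $\tilde\Omega(\sqrt{\kappa_x})$ |
| Convex-concave | Nemirovski (2004) | $O(\epsilon^{-1})$ |
| | **Corollary 5.2** (randomized) | $\tilde O(\epsilon^{-1/2}+n^{3/4}\epsilon^{-1/4})$ |
| Nonconvex-concave | Lin et al. (2020) | $\tilde O(\epsilon^{-3})$ |
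| | **Theorem 6.1** (randomized) | $\tilde O(n^{3/4}\epsilon^{-2})$ |

## 2 Related work

For sequential minimax optimization, Kovalev and Gasnikov (2022) removed the extra logarithms from the bound of Lin et al. (2020). Dimension-free optimal rates are now known for separate block smoothness constants (Podlipnova et al., 2027) and for deterministic nonconvex-concave optimization (Pan et al., 2026).

When one block is small, nesting accelerated and cutting-plane methods costs $\tilde O(n\sqrt{\kappa_x})$ (Gladin et al., 2020; see also Xu, 2020). The improvement to $\tilde O(\sqrt{n\kappa_x})$ by Fomin and Gasnikov (2026) is the closest earlier result.

For parallel minimization, lower bounds go back to Nemirovski (1994). Diakonikolas and Guzmán (2020) show that, in sufficiently high dimension, $T$ randomized rounds leave error $\tilde\Omega(\ell R^2/T^2)$ on $\ell$-smooth convex functions over a ball of radius $R$. Adding a small multiple of $\|x\|^2$ gives the bound $\tilde\Omega(\sqrt{\kappa_x})$ in Table 1.

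Several of our tools are borrowed.

- Gaussian smoothing in parallel optimization is due to Duchi et al. (2012). Reweighting one Gaussian batch to cover a neighborhood appears in Bubeck et al. (2019) and Carmon et al. (2023). Jambulapati et al. (2024) use stability of the smoothed Hessian.
- Our objective over means and covariances is that of Gaussian variational inference (Opper and Archambeau, 2009; Challis and Barber, 2013). We follow its solution path in the manner of a short-step interior-point method.
- The lower bound uses a resisting oracle (Nemirovsky and Yudin, 1983), partitions of unity as in Lipschitz extension (Lee and Naor, 2005), and smoothness of $\ell_q$ norms (Juditsky and Nemirovski, 2008).

The separation resembles the one for volume computation (Bárány and Füredi, 1987; Dyer et al., 1991).

## 3 Preliminaries

**Notation.** Norms are Euclidean or operator norms unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\tilde O,\tilde\Omega$ hide logarithmic factors.

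### 3.1 Minimax optimization

The function $f$ is $\ell$-smooth on $\mathbb R^m\times\mathbb R^n$, meaning that $\nabla f$ is $\ell$-Lipschitz, and it is concave in $y$. If it is $\mu_x$-strongly convex in $x$ or $\mu_y$-strongly concave in $y$, we put $\kappa_x=\ell/\mu_x$ and $\kappa_y=\ell/\mu_y$. Both domains have diameter at most $D$, and $\|\nabla f\|\le B$ on $\mathcal X\times\mathcal Y$. The domains and these constants are known. We write $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$.

**Definition 3.1.** A pair $(\hat x,\hat y)\in\mathcal X\times\mathcal Y$ is an *$\epsilon$-saddle point* if $\Phi(\hat x)-\min_{x\in\mathcal X}f(x,\hat y)\le\epsilon$.

**Definition 3.2.** In one *round*, an algorithm with *batch size* $Q$ chooses at most $Q$ points of $\mathbb R^m\times\mathbb R^n$ and receives $f$ and $\nabla f$ at all of them. Computation between rounds is unrestricted.

### 3.2 Gaussian distributions

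All Gaussians are nondegenerate. For $p=N(z,SS^\top)$, let $H(p)=\log|\det S|$. Any other Gaussian $p'$ is the law of $z+S(a+(I+A)\xi)$, where $\xi\sim N(0,I)$ and $A\succ-I$ is symmetric. We call $(a,A)$ the *chart at $p$* and put
$$\delta(p,p')=(\|a\|^2+\|A\|_F^2)^{1/2}.$$
We also use the Hellinger metric $d(p,p')=(1-\int\sqrt{pp'})^{1/2}$.

**Lemma 3.3.** We have $c\min\{1,\delta\}\le d\le C\delta$. If $q\ge2$ and $\delta(p,p')\le c/q$, then $\|p'/p-1\|_{L^q(p)}\le Cq\,\delta(p,p')$.

Fix absolute constants $r,r'\in(0,1/2]$ such that $d\le r$ implies $\delta\le r'$, and $\delta\le r'$ implies $\|p'/p\|_{L^4(p)}\le2$.

## 4 Algorithm Components

In this section $f$ is convex-concave and normalized so that $\ell\le2$, $D=1$, both domains contain $0$, and $f(0,0)=0$. Let $K\ge\max\{n,B\}$ exceed a large absolute constant, and put $L=\log K$.

### 4.1 A Gaussian maximizing player

Let $P=K^{12}$ and $f^P(u,y)=f(u,y)-\frac P2\operatorname{dist}(y,\mathcal Y)^2$. For $u\in\mathcal X$, a Gaussian $p$ and a temperature $\tau\in[K^{-10}/2,K^{30}]$, define
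$$F_\tau(u,p)=\mathbb E_{y\sim p}f^P(u,y)+\tau H(p),\qquad \Phi_\tau(u)=\max_pF_\tau(u,p).$$
The function $F_\tau$ is convex in $u$ and concave in every chart.

**Lemma 4.1.** The maximum is attained, and every maximizer $p=N(z,\Sigma)$ has the following properties.

(a) $\Sigma\succeq\frac{\tau}{P+2}I$ and $\mathbb E_p\|y\|^2\le C(1+n\tau/P)$. In particular, $|H(p)|\le CnL$.

(b) $|\Phi_\tau(u)-\Phi(u)|\le C_0\tau nL$ for an absolute constant $C_0\ge1$.

(c) If $\tau=K^{30}$, then $d(p,N(0,\tau I/P))\le r/16$.

The next theorem substitutes for strong concavity. The entropy $H$ does not depend on the mean, so growth in that direction has to come from $f^P$ itself.

**Theorem 4.2.** If $p$ maximizes $F_\tau(u,\cdot)$, then every Gaussian $p'$ satisfies
$$F_\tau(u,p)-F_\tau(u,p')\ge\frac{c\,\tau}{\sqrt n\,L^3}\,d(p,p')^2 .$$

### 4.2 Parallel solver for minimax proximal steps

For $\omega=(x,\tau)$, let $(u(\omega),p(\omega))$ be the saddle point of
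$$\psi_\tau(x)=\min_{u\in\mathcal X}\max_p\ F_\tau(u,p)+\tfrac12\|u-x\|^2 .$$
It exists by the minimax theorem, since Lemma 4.1(a) confines the maximizers to a compact convex subset of one chart. The function $\psi_\tau$ is the Moreau envelope of $\Phi_\tau$ on $\mathcal X$. It is therefore $1$-smooth, with gradient $g(\omega)=x-u(\omega)$.

**Lemma 4.3.** Let $\zeta=K^{-O(1)}$ and $\|x\|\le K^{O(1)}$. There is a procedure LOCAL$(\omega,\bar p)$ with $O(L)$ rounds and batch size $K^{O(1)}$ that has the following guarantee. If $d(\bar p,p(\omega))\le r$, then with probability at least $1-\zeta$ it returns $\hat u\in\mathcal X$ and $\hat p$ with $\|\hat u-u(\omega)\|\le\zeta$ and $d(\hat p,p(\omega))\le\zeta$.

To move between distant proximal problems, we follow the segment that joins them.

> **Algorithm 1.** TRACK$(\omega_0,\omega_1,\bar p)$
>
> 1. Place a sufficiently fine grid of $K^{O(1)}$ points on $[\omega_0,\omega_1]$, and start at $\omega_0$.
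> 2. Run LOCAL$(\omega,\bar p)$ in parallel at all later grid points $\omega$.
> 3. Advance to the first one whose output has $d(\hat p,\bar p)\ge r/2$, or to $\omega_1$ if there is none. Set $\bar p$ to the output $\hat p$ at that point.
> 4. Repeat steps 2–3 until $\omega_1$ is reached. Return the output at $\omega_1$.

Its cost is governed by the *action*
$$\mathcal A(\omega_0,\omega_1)=\langle g(\omega_1)-g(\omega_0),x_1-x_0\rangle+(\tau_1-\tau_0)\big(H(p(\omega_1))-H(p(\omega_0))\big).$$

**Theorem 4.4.** Let $\zeta=K^{-100}$, $\|x_0\|,\|x_1\|\le K^{O(1)}$ and $d(\bar p,p(\omega_0))\le r/16$. With probability at least $1-\zeta$, TRACK returns $u(\omega_1)$ and $p(\omega_1)$ to accuracy $\zeta$. It uses batch size $K^{O(1)}$, and on this event its number of rounds is
$$O\Big(L+L^{5/2}n^{1/4}\sqrt{\mathcal A(\omega_0,\omega_1)/\min\{\tau_0,\tau_1\}}\Big).$$

## 5 Accelerating Convex-Concave Optimization

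### 5.1 Strongly-convex-concave setting

We run Nesterov's method on $\psi_\tau$ and halve $\tau$ after every $O(\sqrt{\kappa_x})$ steps. Each change of $(x,\tau)$ is carried out by TRACK, started from the most recent Gaussian. The algorithm is stated after rescaling to $\ell=D=1$.

> **Algorithm 2.** PARALLEL-MINIMAX
>
> 1. Set $x=0$, $\tau=K^{30}$, $\theta=\frac{2\sqrt{\kappa_x}-1}{2\sqrt{\kappa_x}+1}$ and $T=\lceil C\sqrt{\kappa_x}\rceil$. Run LOCAL$((x,\tau),N(0,\tau I/P))$.
> 2. While $\tau>K^{-10}$:
>    - Set $x_0=v_0=x$.
>    - For $t=0,\dots,T-1$, track to $(x_t,\tau)$ and obtain $\hat u$. Set $\tilde g_t=x_t-\hat u$, $v_{t+1}=x_t-\tilde g_t/2$ and $x_{t+1}=v_{t+1}+\theta(v_{t+1}-v_t)$.
>    - Track to $(v_T,\tau)$ and then to $(v_T,\tau/2)$. Set $x\leftarrow v_T$ and $\tau\leftarrow\tau/2$.
> 3. Output the last $\hat u$ and the projection onto $\mathcal Y$ of the mean of the last $\hat p$.

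**Theorem 5.1.** Let $f$ be $\ell$-smooth, $\mu_x$-strongly convex in $x$ and concave in $y$ on the whole space. Put $K=C\max\{n,\kappa_x,\ell D^2/\epsilon,B/(\ell D)\}$. With probability at least $1-1/K$, Algorithm 2 returns an $\epsilon$-saddle point using batch size $K^{O(1)}$ and
$$O\big(\sqrt{\kappa_x}\log^2K+n^{3/4}\kappa_x^{1/4}\log^4K\big)$$
rounds.

The key fact is that the total action of a phase is $O(\tau nL)$, however many steps the phase has. For $\kappa_x\ge n^3$, an average proximal step therefore costs only polylogarithmically many rounds.

### 5.2 Convex-concave setting

**Corollary 5.2.** Let $f$ be $\ell$-smooth and convex-concave on the whole space, and let $\epsilon\le\ell D^2$. With probability at least $2/3$, an $\epsilon$-saddle point can be found in
$$\tilde O\big((\ell D^2/\epsilon)^{1/2}+n^{3/4}(\ell D^2/\epsilon)^{1/4}\big)$$
rounds, with batch size polynomial in $n$, $\ell D^2/\epsilon$ and $B/(\ell D)$.

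### 5.3 Lower bound for deterministic algorithms

**Theorem 5.3.** Let $\kappa_y\ge4$ and $N=\min\{n,\kappa_y\}\le\kappa_x$. Let $\mathcal X,\mathcal Y$ be balls of radius $R$ about the origin. Suppose that
$$1\le T\le\frac{c\sqrt{N\kappa_x}}{\log^{10}(2Q\kappa_x)},\qquad m\ge(Q+1)(T+1).$$
For every deterministic algorithm with $T$ rounds and batch size $Q$, there is a function $f$ on which its output satisfies
$$\Phi(\hat x)-\min_{\mathcal X}\Phi\ge\mu_xR^2 .$$
This function is $\ell$-smooth, $\mu_x$-strongly convex and $\mu_y$-strongly concave on the whole space, and has $B\le3\kappa_x\ell R$.

These instances satisfy the assumptions of Theorem 5.1, so the two theorems can be compared directly.

**Corollary 5.4.** Let $n=\kappa_y\ge4$, $\kappa_x\ge n^3$ and $\epsilon=\mu_xR^2/2$, and let $m$ be sufficiently large. On the class in Theorem 5.3, there is a batch size $\kappa_x^{O(1)}$ with which a randomized algorithm finds an $\epsilon$-saddle point in $\tilde O(\sqrt{\kappa_x})$ rounds, while every deterministic algorithm needs $\tilde\Omega(\sqrt{n\kappa_x})$ rounds.

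The usual resisting oracle spends a new $y$-direction in every round, so it stops after $n$ rounds. Ours reuses the same $n$ dimensions. In each round it tilts the function along a random direction and cancels that tilt near every point queried so far.

## 6 Accelerating Nonconvex-Concave Optimization

As in Lin et al. (2020), we measure stationarity by the gradient of a Moreau envelope of $\Phi$. Let $\operatorname{prox}(x)=\arg\min_{u\in\mathcal X}\{\Phi(u)+\ell\|u-x\|^2\}$, and let $\Delta_\Phi=\Phi(x_0)-\min_{\mathcal X}\Phi$ for a starting point $x_0\in\mathcal X$.

**Theorem 6.1.** Let $f$ be $\ell$-smooth and concave in $y$ on the whole space. Let $\epsilon\le\ell D$ and $K=C\max\{n,\ell D/\epsilon,B/(\ell D)\}$. With probability at least $1-1/K$, a point with $2\ell\|\hat x-\operatorname{prox}(\hat x)\|\le\epsilon$ can be found using batch size $K^{O(1)}$ and
$$O\big(n^{3/4}(1+\ell\Delta_\Phi/\epsilon^2)\log^4K\big)$$
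rounds.

## 7 Conclusions

For globally smooth strongly-convex-concave problems with $\kappa_x\ge n^3$ and large $m$, randomized parallel algorithms reach the round complexity of minimization up to logarithmic factors. Deterministic algorithms with polynomial batches lose a factor $\sqrt n$.

Three questions remain open. Our algorithm saves rounds but makes more queries in total, and we do not know whether randomization helps with one query per round. We do not know whether the term $n^{3/4}\kappa_x^{1/4}$ is optimal. Finally, LOCAL searches an exponentially large net between rounds, and we have not given a polynomial-time implementation.

## References

- I. Bárány and Z. Füredi (1987). Computing the volume is difficult. *Discrete Comput. Geom.*
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- Y. Carmon et al. (2023). ReSQueing parallel and private stochastic convex optimization. *FOCS*.
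- E. Challis and D. Barber (2013). Gaussian Kullback–Leibler approximate inference. *JMLR*.
- J. Diakonikolas and C. Guzmán (2020). Lower bounds for parallel and randomized convex optimization. *JMLR*.
- J. Duchi, P. Bartlett and M. Wainwright (2012). Randomized smoothing for stochastic optimization. *SIAM J. Optim.*
- M. Dyer, A. Frieze and R. Kannan (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*.
- I. Fomin and A. Gasnikov (2026). Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.
- E. Gladin et al. (2020). Solving strongly convex-concave composite saddle point problems with a small dimension of one of the variables. arXiv:2010.02280.
- A. Jambulapati, A. Sidford and K. Tian (2024). Closing the computational-query depth gap in parallel stochastic convex optimization. *COLT*.
- A. Juditsky and A. Nemirovski (2008). Large deviations of vector-valued martingales in 2-smooth normed spaces. Preprint.
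- D. Kovalev and A. Gasnikov (2022). The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*.
- J. Lee and A. Naor (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.*
- T. Lin, C. Jin and M. I. Jordan (2020). Near-optimal algorithms for minimax optimization. *COLT*.
- A. Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- A. Nemirovski (2004). Prox-method with rate of convergence $O(1/t)$. *SIAM J. Optim.*
- A. Nemirovsky and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*.
- M. Opper and C. Archambeau (2009). The variational Gaussian approximation revisited. *Neural Comput.*
- S. Pan, T. Zheng and J. Li (2026). Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.
- I. Podlipnova et al. (2027). Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.
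- M. Schmidt, N. Le Roux and F. Bach (2011). Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*.
- Y. Xu (2020). First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282.
- J. Zhang, M. Hong and S. Zhang (2019). On lower iteration complexity bounds for the saddle point problems. arXiv:1912.07481.

## A Proofs for Algorithm Components

### A.1 Proof of Lemma 4.1

The objective tends to $-\infty$ when the mean or covariance becomes unbounded or the covariance becomes singular. Hence a maximizer $p=N(z,SS^\top)$ exists.

Put $\varphi(\xi)=-f^P(u,z+S\xi)/\tau$. This function is convex with Lipschitz gradient, so its Hessian exists almost everywhere. First-order optimality in the chart at $p$ and Gaussian integration by parts give
$$\mathbb E\nabla\varphi(\xi)=0,\qquad\mathbb E[\nabla\varphi(\xi)\xi^\top]=\mathbb E\nabla^2\varphi(\xi)=I.\tag{2}$$

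**Part (a).** By (2), $\tau\Sigma^{-1}=-\mathbb E_p\nabla_y^2f^P\preceq(P+2)I$. By (2) and concavity,
$$n\tau=\mathbb E_p\langle-\nabla_yf^P(u,y),y\rangle\ge\mathbb E_p[f^P(u,0)-f^P(u,y)]\ge\mathbb E_p\big[\tfrac P2(\|y\|-1)_+^2-B\|y\|\big].$$
Since $B\le P$, the moment bound follows.

**Part (b).** If $\bar y$ is the projection of $y$ onto $\mathcal Y$, concavity gives
$$f^P(u,y)\le f(u,\bar y)+B^2/(2P)\le f(u,\bar y)+\tau.\tag{3}$$
Together with (a), this bounds $\Phi_\tau(u)$ from above. For the lower bound, use $N(y^\star,\tau I/(P+2))$, where $y^\star\in\mathcal Y$ attains $\Phi(u)$. Under this Gaussian, smoothness gives $\mathbb Ef^P\ge\Phi(u)-n\tau/2$, and $|H|\le CnL$.

**Part (c).** Let $p^\circ=N(0,\tau I/P)$. We have
$$\big|f^P(u,y)-f(u,0)+\tfrac P2\|y\|^2\big|\le2P\|y\|+\|y\|^2 .$$
Up to a constant, $-\frac P2\mathbb E_p\|y\|^2+\tau H(p)$ equals $-\tau\,\mathrm{KL}(p\|p^\circ)$. Combining $F_\tau(u,p)\ge F_\tau(u,p^\circ)$ with (a) gives
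$$d(p,p^\circ)^2\le\mathrm{KL}(p\|p^\circ)\le C\big(\sqrt{nP/\tau}+n/P\big)\le CK^{-8}.\qquad\square$$

### A.2 Proof of Theorem 4.2

We keep the function $\varphi$ and work in the chart at $p$, so that $p=N(0,I)$. By Lemma 4.1(a), $0\preceq\nabla^2\varphi\preceq K^CI$.

**Part I: the averaged Hessian is stable.** Let $M(p')=\mathbb E_{p'}\nabla^2\varphi$. For a unit vector $v$, the function $h=v^\top\nabla^2\varphi\,v$ takes values in $[0,K^C]$ and has mean $1$ by (2). Its norm in $L^{L/(L-1)}(p)$ is therefore at most $K^{C/L}=O(1)$. Hölder's inequality and Lemma 3.3 with $q=L$ give
$$\|M(p')-I\|\le CL\,\delta(p,p')\qquad\text{whenever }\delta(p,p')\le c/L.\tag{4}$$

**Part II: growth near $p$.** Let $p'$ have coordinates $(a,A)$ with $\delta\le c/L$. Put
$$\mathcal B(a,A)=\mathbb E\varphi(a+(I+A)\xi)-\mathbb E\varphi(\xi)-\operatorname{tr}A .$$
This function is convex, and it is nonnegative by (2). Moreover,
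$$\frac{F_\tau(u,p)-F_\tau(u,p')}\tau=\mathcal B(a,A)+\operatorname{tr}A-\log\det(I+A)\ge\mathcal B(a,A)+\tfrac14\|A\|_F^2.\tag{5}$$

The Hessian of $\mathcal B(\cdot,0)$ is $M$, so (4) gives $\mathcal B(a/2,0)\ge\|a\|^2/16$.

Next let $E=(I-A)^2-I$ and $p_t=N(0,I+tE)$ for $t\in[0,1]$. Then $\delta(p,p_t)\le\|A\|_F$ and $\frac d{dt}\mathbb E_{p_t}\varphi=\frac12\langle M(p_t),E\rangle$. The trace norm of $E$ is at most $3\sqrt n\|A\|_F$. Hence
$$\mathcal B(0,-A)=\tfrac12\|A\|_F^2+\tfrac12\int_0^1\langle M(p_t)-I,E\rangle\,dt\le C_1L\sqrt n\,\|A\|_F^2$$
for an absolute constant $C_1\ge1$. By convexity,
$$\mathcal B(a,A)\ge2\mathcal B(a/2,0)-\mathcal B(0,-A)\ge\tfrac18\|a\|^2-C_1L\sqrt n\,\|A\|_F^2 .$$
Because $\mathcal B\ge0$, this bound stays valid after its right side is multiplied by $1/(8C_1L\sqrt n)$. Thus (5) is at least $c\delta^2/(L\sqrt n)$.

**Part III: all Gaussians.** The left side of (5) is nondecreasing along rays from the origin of the chart. It is therefore always at least $c\min\{\delta,1/L\}^2/(L\sqrt n)$. The theorem follows because $d\le\min\{1,C\delta\}$. $\square$

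### A.3 Proof of Lemma 4.3

Let $\sigma$ be a sufficiently small inverse power of $K$. Let $\mathcal N$ be a $\sigma$-net of the ball $\{\delta\le r'\}$ in the chart at $\bar p$, with $\log|\mathcal N|=O(n^2L)$. This ball contains $p(\omega)$. By Lemma 4.1(a), $F_\tau$ is $K^C$-Lipschitz in $u$ and in the chart coordinates on the ball.

**One round gives estimates for the whole net.** Fix $u\in\mathcal X$ and query $(u,y)$ at independent samples $y\sim\bar p$. For each $p\in\mathcal N$, the vector
$$\frac{p(y)}{\bar p(y)}\big(f^P(u,y),\nabla_xf(u,y)\big)$$
is an unbiased estimate of $(F_\tau(u,p)-\tau H(p),\nabla_uF_\tau(u,p))$. Its second moment is at most $K^C$, by Cauchy–Schwarz and $\|p/\bar p\|_{L^4(\bar p)}\le2$.

Split the samples into $k$ groups of size $K^C/\sigma^2$. Each group mean has error at most $\sigma/3$ with probability at least $3/4$. Choose a group mean that lies within $2\sigma/3$ of a majority of the group means. Its error is at most $\sigma$, except with probability $e^{-k/8}$. A union bound shows that $k=K^{O(1)}$ suffices for all of $\mathcal N$. None of these bounds depends on $m$.

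**Minimization in $u$.** Let $h(u)=\max_{p\in\mathcal N}F_\tau(u,p)+\frac12\|u-x\|^2$, with minimizer $u_h$ on $\mathcal X$. At an iterate $u_j$, replace each $F_\tau(\cdot,p)$ by its estimated linearization plus $\|u-u_j\|^2$, using fresh samples. The resulting model $h_j$ satisfies
$$h(u)-2\sigma\le h_j(u)\le h(u)+\|u-u_j\|^2+2\sigma\qquad(u\in\mathcal X).$$
Let $u_{j+1}$ minimize $h_j$. Comparing with the point $\frac23u_j+\frac13u_h$ and using the $1$-strong convexity of $h$ gives
$$h(u_{j+1})-h(u_h)\le\tfrac23\big(h(u_j)-h(u_h)\big)+4\sigma .$$
After $O(L)$ rounds we obtain $\hat u$ with $h(\hat u)\le h(u_h)+13\sigma$.

**Accuracy.** The saddle property gives $h(u(\omega))\le\psi_\tau(x)$. It also gives
$$h(u)\ge\psi_\tau(x)+\tfrac12\|u-u(\omega)\|^2-K^C\sigma\qquad(u\in\mathcal X).$$
Hence $\|\hat u-u(\omega)\|\le K^C\sqrt\sigma$.

With one more round, let $\hat p$ maximize the estimate of $F_\tau(\hat u,\cdot)$ on $\mathcal N$. Then $\hat p$ maximizes $F_\tau(u(\omega),\cdot)$ up to $K^C\sqrt\sigma$. Theorem 4.2 gives $d(\hat p,p(\omega))\le K^C\sigma^{1/4}$. $\square$

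### A.4 Proof of Theorem 4.4

Take two parameters $\omega,\omega'$ on the segment, with saddle points $(u,p),(u',p')$ and gradients $g,g'$. Optimality of $u$ gives
$$F_\tau(v,p)\ge F_\tau(u,p)+\langle g,v-u\rangle\qquad(v\in\mathcal X).\tag{6}$$
Apply (6) with $v=u'$, and its counterpart at $\omega'$ with $v=u$. Since $\langle g-g',u-u'\rangle\le\langle g-g',x-x'\rangle$, we obtain
$$[F_\tau(u,p)-F_\tau(u,p')]+[F_{\tau'}(u',p')-F_{\tau'}(u',p)]\le\mathcal A(\omega,\omega').$$
Thus $\mathcal A\ge0$. By Theorem 4.2,
$$d(p,p')\ge r/8\quad\Longrightarrow\quad\mathcal A(\omega,\omega')\ge\gamma:=\frac{c\min\{\tau_0,\tau_1\}}{\sqrt nL^3}.\tag{7}$$

Parametrize the segment by $s\in[0,1]$ and put
$$\chi(s)=\langle g(\omega_s),x_1-x_0\rangle+(\tau_1-\tau_0)H(p(\omega_s)).$$
Then $\mathcal A(\omega_s,\omega_{s'})=(s'-s)(\chi(s')-\chi(s))$. So $\chi$ is nondecreasing, with total increase $\mathcal A(\omega_0,\omega_1)\le K^{O(1)}$. By (7), a grid of polynomial size makes the true Gaussians at adjacent grid points less than $r/8$ apart.

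Run LOCAL with accuracy and failure probability small enough for a union bound over all calls. Consider one pass through steps 2–3. Suppose the output at a grid point is accurate and within $r/2$ of $\bar p$. Then the true Gaussian at the next grid point is within $r/2+r/16+r/8\le r$ of $\bar p$, so the next output is accurate too. By induction, every output up to and including the selected one is accurate.

Every pass except the last moves the true Gaussian by at least $r/2-2r/16\ge r/8$. If there are $k$ such passes, (7) and Cauchy–Schwarz give
$$k\sqrt\gamma\le\sum\sqrt{\Delta s\,\Delta\chi}\le\sqrt{\mathcal A(\omega_0,\omega_1)}.$$
Each pass takes $O(L)$ rounds. $\square$

## B Proofs for Convex-Concave Settings

### B.1 Proof of Theorem 5.1

Translate and rescale so that $\ell=D=1$ and the normalization of Section 4 holds. Then $B\le K$ and $\epsilon\ge1/K$. We work on the event that all calls succeed with accuracy $\zeta=K^{-100}$. The first call is valid by Lemma 4.1(c).

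For a phase with temperature $\tau$, put $\Delta=16C_0\tau nL$ and $\psi=\psi_\tau$. This function is $1$-smooth and $\frac1{2\kappa_x}$-strongly convex.

**Part I: convergence.** We claim that every phase starts with $\psi(x)-\min\psi\le\Delta$. For the first phase, Lemma 4.1(b) bounds this gap by $B+\Delta/8\le\Delta$.

Proposition 4 of Schmidt et al. (2011) covers Nesterov's method with smoothness bound $2$, strong convexity $1/(2\kappa_x)$ and gradient errors at most $\zeta$. It gives
$$\psi(v_T)-\min\psi\le\Big(\big(1-\tfrac1{2\sqrt{\kappa_x}}\big)^{T/2}\sqrt{2\Delta}+2T\zeta\sqrt{\kappa_x}\Big)^2\le\Delta/8 .$$
Lemma 4.1(b) also gives $|\psi_\tau-\psi_{\tau/2}|\le3\Delta/32$. The next phase therefore starts with gap at most $\Delta/8+3\Delta/16\le\Delta/2$, which proves the claim.

**Part II: the action of a phase.** Put $w_t=v_t-v_{t-1}$, with $w_0=0$. Then $w_{t+1}=\theta w_t-\tilde g_t/2$. Smoothness and convexity give
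$$\psi(v_{t+1})\le\psi(v_t)+\langle\tilde g_t,w_{t+1}\rangle+\tfrac18\|\tilde g_t\|^2+\zeta\|w_{t+1}\|.$$
Also $\langle\tilde g_t,w_{t+1}\rangle=\theta^2\|w_t\|^2-\|w_{t+1}\|^2-\frac14\|\tilde g_t\|^2$. So the energy $E_t=\psi(v_t)-\min\psi+\|w_t\|^2$ satisfies
$$E_{t+1}\le E_t-(1-\theta^2)\|w_t\|^2-\tfrac18\|\tilde g_t\|^2+\zeta\sqrt{E_{t+1}} .$$
Since $E_0\le\Delta$ and $T\zeta\le\sqrt\Delta/4$, we have $\max_tE_t\le2\Delta$. Summing then gives
$$\max_t\|w_t\|^2+\sum_t\big(\|\tilde g_t\|^2+(1-\theta)^2\|w_t\|^2\big)=O(\Delta).\tag{8}$$

Let $s_t=x_t-x_{t-1}=\theta w_t-\tilde g_{t-1}/2$ and $g_t=\nabla\psi(x_t)$. We have $w_{t+1}-w_t=-(1-\theta)w_t-\tilde g_t/2$. By (8), each of $\max\|s_t\|^2$, $\sum\|s_{t+1}-s_t\|^2$ and $\sum\|g_t\|^2$ is $O(\Delta)$. In particular, all iterates have norm $K^{O(1)}$. Summation by parts and Cauchy–Schwarz give
$$\sum_{t=1}^{T-1}\langle g_t-g_{t-1},s_t\rangle=\langle g_{T-1},s_{T-1}\rangle-\langle g_0,s_1\rangle-\sum_{t=1}^{T-2}\langle g_t,s_{t+1}-s_t\rangle=O(\Delta).$$

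The move to $v_T$ has action at most $\|\tilde g_{T-1}\|^2/4=O(\Delta)$. Halving the temperature has action $O(\tau nL)$ by Lemma 4.1(a). So a phase has $O(T)$ segments, with total action $O(\tau nL)$. By Theorem 4.4 and Cauchy–Schwarz, it takes
$$O\big(TL+L^3n^{3/4}\sqrt T\big)$$
rounds. There are $O(L)$ phases. A union bound over the $O(TL)$ calls gives the stated probability.

**Part III: the output.** Let $(u,p)$ be the exact saddle point at the final parameters, and let $\bar y$ be the projection of the mean of $p$ onto $\mathcal Y$. By Part I, $\|g\|=O(\sqrt{\tau nL})=O(K^{-4})$. For every $v\in\mathcal X$, (3), Jensen's inequality and (6) give
$$f(v,\bar y)+\tau\ge F_\tau(v,p)-\tau H(p)\ge\Phi_\tau(u)-\|g\|-\tau H(p).$$
By Lemma 4.1, $(u,\bar y)$ has duality gap $O(K^{-4})$. The output is within $O(\zeta)$ of this pair, so its gap is at most $1/K\le\epsilon$. $\square$

### B.2 Proof of Corollary 5.2

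Add $\frac\epsilon{2D^2}\|x-x_0\|^2$ to $f$, for some $x_0\in\mathcal X$. This changes duality gaps by at most $\epsilon/2$ and gives condition number $1+\ell D^2/\epsilon$. Apply Theorem 5.1 with accuracy $\epsilon/2$. $\square$

## C Proofs for Nonconvex-Concave Settings

We prove Theorem 6.1. Normalize so that $\ell=D=1$ and $x_0=0$. Apply Section 4 to $f+\frac12\|x\|^2$, which is $2$-smooth and convex-concave.

Start as in Algorithm 2. Keeping the center at $0$, halve $\tau$ until $C_0\tau nL\le\epsilon^2/64$. By Theorem 4.4 this takes $O(n^{3/4}L^4)$ rounds.

Let $\tilde\Phi$ be the resulting smoothed value function minus $\frac12\|\cdot\|^2$. Then $|\tilde\Phi-\Phi|\le\epsilon^2/64$, and $u(2x,\tau)$ minimizes $\tilde\Phi(u)+\|u-x\|^2$ on $\mathcal X$. Let $x_{t+1}$ be the approximation of $u(2x_t,\tau)$ returned by TRACK. Stop and output $x_t$ when $s_t=\|x_{t+1}-x_t\|\le\epsilon/8$.

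Before stopping, $\tilde\Phi(x_{t+1})\le\tilde\Phi(x_t)-s_t^2+O(K\zeta)$, and so $\sum s_t^2=O(\Delta_\Phi+\epsilon^2)$. The segment from $2x_t$ to $2x_{t+1}$ has action at most $4s_t^2$. Since $s_t>\epsilon/8$, it takes $O(n^{3/4}L^3s_t^2/\epsilon^2)$ rounds. Summing gives the round bound, and a union bound over the $O(K^3)$ calls gives the probability.

The proximal objectives of $\Phi$ and $\tilde\Phi$ are $1$-strongly convex and differ by at most $\epsilon^2/64$. Their minimizers are therefore within $\epsilon/\sqrt{32}$ of each other. At termination,
$$2\|x_t-\operatorname{prox}(x_t)\|\le2\big(\epsilon/8+\zeta+\epsilon/\sqrt{32}\big)\le\epsilon.\qquad\square$$

## D Proof of the Lower Bound

Notation in this appendix is local. Let $1\le n\le T$ and $m\ge(Q+1)(T+1)$. For a large absolute constant $q_0$, put
$$Z=2QT+1,\quad q=\max\{q_0,\lceil2\log_2Z\rceil\},\quad\Gamma=2q^2,\quad a=10\Gamma,\quad G=q^6T/n .$$

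**Proposition D.1.** For every deterministic algorithm with $T$ rounds and batch size $Q$, there is a $1$-smooth function $f_0$, convex in $x$ and $\frac1{2n}$-strongly concave in $y$, with the following property. There are points with $\|x^\circ\|=aG\sqrt{T+1}$ and $\|y^\circ\|\le8\sqrt T$ such that the output $\hat x$ satisfies
$$\sup_yf_0(x^\circ,y)\le-G,\qquad f_0(\hat x,y^\circ)\ge-G/4 .$$
Moreover, $\|\nabla f_0(0,0)\|\le(T+1)\|x^\circ\|$.

We use two lemmas, proved in Appendix E.

**Lemma D.2.** Let $Y$ be a closed ball. Let $\mathcal S$ be a finite-dimensional compact convex set of pairs $\sigma=(U,b)$, where $U$ is smooth and $\nu$-strongly concave on $Y$ and $b\in\mathbb R^{T+1}$. For given $(X,y)$, put
$$\mathcal L(\sigma,z)=U(z)+\tfrac12\|(X+b)_+\|^2-\tfrac12\|z-y\|^2,\qquad g=(X+b)_+ .$$
Then $(\sigma,z)$ is a saddle point on $\mathcal S\times Y$ exactly when $z$ maximizes $\mathcal L(\sigma,\cdot)$ and
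$$U'(z)+\langle g,b'\rangle\ge U(z)+\langle g,b\rangle\qquad\text{for all }(U',b')\in\mathcal S.\tag{9}$$
The saddle value $V(X,y)$ is $1$-smooth, convex in $X$ and $\frac\nu{1+\nu}$-strongly concave in $y$. Its gradient is $(g,z-y)$.

**Lemma D.3.** Given $\rho>0$ and a list $o_0,o_1,\dots$ of at most $Z$ points, there are $C^2$ functions $w_i\ge0$ with the following properties.

- Each $w_i$ depends only on $o_0,\dots,o_i$ and vanishes outside the ball of radius $\sqrt2\rho$ about $o_i$.
- $\sum_{i\le j}w_i\le1$, with equality within distance $\rho$ of any of $o_0,\dots,o_j$.
- Along any unit direction, $\sum_i|w_i'|\le Cq/\rho$ and $\sum_i|w_i''|\le Cq^2/\rho^2$.

### D.1 Proof of Proposition D.1

We first assume $n\ge q^3$. The remaining case is treated at the end.

**Part I: states.** Put $\eta=\sqrt{8q/n}$, and for $0\le l\le q$ put $\rho_l=2^{-l}\cdot8\sqrt T$ and $r_l=\eta\rho_l$. Then $\eta\le1/15$, $r_0\ge1$ and $r_q\le1/T$. Let $Y$ be the ball of radius $\rho_0$ about the origin.

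The oracle keeps a growing list of at most $Z$ *centers* in $Y$, beginning with $o_0=0$. Let $w_{l,i}$ be the functions of Lemma D.3 at scale $\rho_l$. For $1\le l\le q$ define
$$W_l(z)=\big(w_{l,i}(z)\,w_{l-1,j}(z)\big)_{i,j}\in\mathbb R^{Z\times Z}.$$
For $u\in\mathbb R^n$, let $D_l(u)_{ij}=\langle u,o_i-o_j\rangle$ if both centers already exist and $\|o_i-o_j\|\le5\rho_l$. All other entries are zero.

A *state* consists of $\beta\in\mathbb R$, $b\in\mathbb R^{T+1}$, arrays $v_1,\dots,v_q\in\mathbb R^{Z\times Z}$, and pairs $(h^t,\alpha^t)\in\mathbb R^n\times\mathbb R_+$ for $t\le T$. Entries of $v_l$ that involve future centers are zero. We write $h^I,\alpha^I$ for sums over $t\in I$, and $h,\alpha$ for the total sums. A state defines the function
$$U(z)=-\beta+\langle h,z\rangle-\sum_l\langle v_l,W_l(z)\rangle-\nu\|z\|^2 ,$$
which is affine in the state and is unchanged when centers are added.

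Every state built by round $t$ will satisfy the convex conditions
$$\|v_l\|_q\le qr_l^2,\qquad\|h^I\|^2\le\alpha^I,\qquad\langle h^s,\xi_1+\dots+\xi_s\rangle\ge\alpha^s/2,\qquad\beta\le\alpha+t/T.\tag{10}$$
Here $\|\cdot\|_q$ is the entrywise norm, $I$ ranges over dyadic intervals of rounds, and the vectors $\xi_s$ are chosen below.

By Lemma D.3 and the first condition, the Hessian of $\sum_l\langle v_l,W_l\rangle$ has norm at most $Cq^4\eta^2$. Taking $\nu=Cq^5/n\ge1/n$ therefore makes $U$ $\nu$-strongly concave.

The oracle also keeps a list of *recorded* states. Initially it contains only the zero state, whose function is $U_0(z)=-\nu\|z\|^2$.

**Part II: one round.** In round $t$, choose a unit vector $e_t\in\mathbb R^m$ orthogonal to $e_1,\dots,e_{t-1}$ and to the $x$-parts of all queries so far, including the current batch. At the end, choose $e_{T+1}$ in the same way and also orthogonal to $\hat x$. Let $Ex=(\langle e_s,x\rangle)_{s\le T+1}$. For a query in round $t$, the vector $X=Ex$ is already known and vanishes in coordinates $t,\dots,T+1$.

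Let $d_t=(a,\dots,a,1,0,\dots,0)$, with the $1$ in position $t$. The round has three steps.

*Step 1: new centers.* For each query $(x,y)$, take a saddle point $((\hat\sigma,\hat\lambda),\hat z)$ of
$$\mathcal L^0(\sigma,\lambda,z)=U(z)-\lambda+3\Gamma\lambda^2+\tfrac12\|(X+b+\lambda d_t)_+\|^2-\tfrac12\|z-y\|^2 .$$
The minimum is over $\sigma$ in the convex hull of the recorded states and $\lambda\in[0,1]$. The maximum is over $z\in Y$. Add each $\hat z$ to the list of centers.

*Step 2: children.* Draw $\xi_t$ uniformly from $\{\pm n^{-1/2}\}^n$. For each recorded state, let $u$ be the projection of $\xi_t$ onto the subspace defined by the following linear conditions, of which there are at most $3q$:

- $u\perp\xi_1+\dots+\xi_{t-1}$;
- $u\perp h^I$ for each dyadic interval $I\ni t$;
- $\langle\nabla\|\cdot\|_q^2(v_l),D_l(u)\rangle=0$ for each $l$.

Part V shows that we may assume
$$\|u\|^2\ge\tfrac12,\qquad|\langle u,o_i-o_j\rangle|\le\eta\|o_i-o_j\|\quad\text{for all current centers.}\tag{11}$$

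A *child of size $\lambda$* replaces $b$ by $b+\lambda d_t$. There are two kinds.

- A *plain* child has $\lambda\in[0,1/T]$ and replaces $\beta$ by $\beta+\lambda$.
- A *tilted* child has $\lambda\in[1/T,1]$ and an index $k$ with $r_k/2\le\lambda\le r_k$. It sets $(h^t,\alpha^t)=(\lambda u,\lambda)$ and makes the replacements
$$\beta\leftarrow\beta+\lambda-\Gamma\lambda^2,\qquad v_l\leftarrow(1-\lambda^2/r_l^2)\,v_l+\lambda D_l(u)\quad(1\le l\le k).$$

Children of every size in $[0,1]$ exist, and they form a compact set.

Every child satisfies (10). The last three conditions follow from the orthogonality conditions, $\lambda\le1$ and $\langle u,\xi_t\rangle=\|u\|^2\in[\frac12,1]$. For the first, use the standard inequality
$$\|v+v'\|_q^2\le\|v\|_q^2+\langle\nabla\|\cdot\|_q^2(v),v'\rangle+(q-1)\|v'\|_q^2 .$$
By (11), $\|D_l(u)\|_q\le Z^{2/q}\cdot5r_l\le10r_l$. So the new value of $\|v_l\|_q^2$ is at most
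$$(1-\lambda^2/r_l^2)\,q^2r_l^4+100q\lambda^2r_l^2\le q^2r_l^4 .$$

*Step 3: answers.* For each query, take a saddle point $(\sigma,z)$ of $\mathcal L$ over the convex hull of all children of the states recorded before this round. Answer with the saddle value and the gradient $(E^\top g,z-y)$. The vector $g$ vanishes beyond coordinate $t$, so this uses only $e_1,\dots,e_t$. After answering the whole batch, record each $\sigma$ and add each $z$ to the centers.

**Part III: the tilt is cancelled near the centers.** We claim that if $z\in Y$ is within distance $s$ of a current center, then a child $U'$ of size $\lambda$ and its parent $U$ satisfy
$$-2\lambda s\le U'(z)-U(z)+\lambda\le2\Gamma\lambda^2+2\lambda s.\tag{12}$$

This is immediate for plain children. For a tilted child, we may take $s$ to be the distance to the nearest center. Put
$$\mathcal R(z)=\langle u,z\rangle-\sum_{l\le k}\langle D_l(u),W_l(z)\rangle ,$$
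and let $k'\le k$ be the largest index with $\rho_{k'}\ge s$.

At every scale $l\le k'$, the weights of the current centers sum to one at $z$. Pairs with $W_l(z)_{ij}\ne0$ are within $5\rho_l$ of each other, and $w_{0,0}=1$ on $Y$. So the terms with $l\le k'$ telescope to $\sum_iw_{k',i}(z)\langle u,o_i\rangle$. By (11), this differs from $\langle u,z\rangle$ by at most $s+\frac52r_{k'}$.

If $k'=k$, this is at most $s+5\lambda$. Otherwise $r_{k'}<2\eta s$, and the remaining terms contribute at most $5r_{k'}$. In both cases $|\mathcal R(z)|\le2s+5\lambda$. Finally,
$$U'(z)-U(z)+\lambda=\Gamma\lambda^2+\lambda\mathcal R(z)+\sum_{l\le k}\frac{\lambda^2}{r_l^2}\langle v_l,W_l(z)\rangle .$$
By (10), the last sum has absolute value at most $q^2\lambda^2$. This proves (12).

**Part IV: the answers are consistent.** We first show that every answer satisfies
$$a\|g\|_1\ge1.\tag{13}$$

Write $\sigma$ as a convex combination of children with mean size $\bar\lambda$. Coordinate $t$ of $g$ equals $\bar\lambda$. Put $s=\|z-\hat z\|$. Both $\mathcal L$ and $\mathcal L^0$ are $1$-strongly concave in $z$. Using this and the lower bound in (12) at the center $\hat z$,
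$$\mathcal L(\sigma,z)\ge\mathcal L(\sigma,\hat z)+\tfrac{s^2}2\ge\mathcal L^0(\hat\sigma,\hat\lambda,\hat z)-3\Gamma\bar\lambda^2+\tfrac{s^2}2\ge\mathcal L^0(\hat\sigma,\hat\lambda,z)-3\Gamma\bar\lambda^2+s^2 .$$
Now replace each recorded state in $\hat\sigma$ by a child of size $\hat\lambda$. The upper bound in (12) gives
$$\mathcal L(\sigma,z)\le\mathcal L^0(\hat\sigma,\hat\lambda,z)-\Gamma\hat\lambda^2+2\hat\lambda s\le\mathcal L^0(\hat\sigma,\hat\lambda,z)+s^2/2 .$$
Hence $s^2\le6\Gamma\bar\lambda^2$, and so $s\le4q\bar\lambda$.

Put $\pi=\langle g,d_t\rangle$, so that $a\|g\|_1=\pi+(a-1)\bar\lambda$. By (9), every child used in $\sigma$ minimizes $U(z)+\langle g,b\rangle$ among all children. There are three cases.

- If $\bar\lambda\ge1/2$, then (13) is immediate.
- If $\bar\lambda=0$, comparison with a plain child gives $\pi\ge1$.
- Otherwise, compare a child of size $\lambda_1\le\bar\lambda$ used in $\sigma$ with a child of size $2\bar\lambda$ of the same parent. By (12),
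$$(1-\pi)(2\bar\lambda-\lambda_1)\le8\Gamma\bar\lambda^2+6\bar\lambda s\le9\Gamma\bar\lambda^2 .$$
So $\pi\ge1-9\Gamma\bar\lambda$, and (13) follows from $a-1\ge9\Gamma$.

Next we show that (9) holds for each answer against *every* recorded state. For states of the same or earlier rounds, it holds by construction. In a later round $t'$, the point $z$ is a center. By (12), passing to a child of size $\lambda$ lowers $U(z)$ by at most $\lambda$. By (13), it raises $\langle g,b\rangle$ by $\lambda\langle g,d_{t'}\rangle=\lambda a\|g\|_1\ge\lambda$. So (9) persists by induction.

Add one terminal pair $(U_0-G,\ aG\mathbf 1)$. It satisfies (9) for every answer, by (13) and the corresponding inequality for the zero state. Let $\mathcal S$ be the convex hull of the recorded pairs and the terminal pair, and put
$$f_0(x,y)=V(Ex,y).$$
By Lemma D.2, $f_0$ has the required regularity and agrees with all the answers.

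For $x^\circ=-aG\sum_se_s$, the terminal pair gives $f_0(x^\circ,y)\le-G$ for every $y$. All entries of $b$ are at most $a\max\{T,G\}$, which gives the bound on $\nabla f_0(0,0)$.

**Part V: a point where every recorded state is large.** For a dyadic interval $I$, let $I'$ be its right sibling, if it has one, truncated to $[1,T]$. Put $\xi^{I'}=\sum_{s\in I'}\xi_s$. We require, for every state recorded by the end of $I$,
$$|\langle h^I,\xi^{I'}\rangle|\le\eta\sqrt{|I|}\,\|h^I\|.\tag{14}$$

Stop the construction if (11) ever fails. The bound $\|u\|^2\ge1/2$ holds if $|\langle\xi_t,n_i\rangle|\le\eta$ for an orthonormal basis $n_i$ of the at most $3q$ removed directions, because $3q\eta^2\le1/2$. These conditions, the rest of (11), and (14) each concern a vector that is fixed before the relevant signs are drawn. By Hoeffding's inequality, each fails with probability at most $2e^{-n\eta^2/2}=2e^{-4q}$. There are at most $2^{2q+1}$ of them.

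By Markov's inequality, $\|\sum_t\xi_t\|\le2\sqrt T$ with probability at least $3/4$. Hence some choice of signs satisfies all these conditions. Fix it and put $y^\circ=4\sum_t\xi_t\in Y$.

By (10) and (14),
$$\langle h^I,\xi^{I'}\rangle\ge-\eta\sqrt{|I|\alpha^I}\ge-\alpha^I/(4q)-q\eta^2|I|.$$
The outer inequality is affine in $(h^I,\alpha^I)$. For states recorded after $I$, this pair is a convex combination of earlier ones. So the inequality holds for all recorded states.

Each pair of rounds $s<s'$ lies in exactly one set $I\times I'$, and there are at most $q$ dyadic levels. Summing, and using the third condition in (10), gives
$$\langle h,y^\circ\rangle\ge4\big(\alpha/2-\alpha/4-q^2\eta^2T\big).$$
Since $\beta\le\alpha+1$, every recorded state satisfies
$$U(y^\circ)\ge-1-4q^2\eta^2T-q\sum_lr_l^2-64\nu T\ge-Cq^5T/n\ge-G/8.\tag{15}$$

Coordinate $T+1$ vanishes in $E\hat x$ and in every recorded $b$. A mixture with weight $\vartheta$ on the terminal pair therefore has, at $z=y=y^\circ$, value at least
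$$-G/8-\vartheta G+\tfrac12(\vartheta aG)^2\ge-G/4 .$$
Thus $f_0(\hat x,y^\circ)\ge-G/4$.

**The case $n<q^3$.** Use plain children for all $\lambda\in[0,1]$, use no tilted children, and set $y^\circ=0$. Then (12) is trivial and Part IV is unchanged. Inequality (15) holds because $\beta\le T\le G/8$. $\square$

### D.2 Proof of Theorem 5.3

Use $n'=\min\{n,\lfloor\kappa_y/4\rfloor,T\}\ge\min\{N/8,T\}$ of the $y$-coordinates for Proposition D.1, and write $y''$ for the others. Add the terms
$$\tfrac\mu2\|x\|^2-\tfrac12\|y''\|^2,\qquad\mu=\frac G{2\|x^\circ\|^2}.$$
These terms and the rescaling below are fixed in advance. Hence an algorithm for the final function induces one for $f_0$, and we apply the proposition to that algorithm.

The resulting function $f_1$ is $2$-smooth, and its condition number in $y$ is at most $4n'\le\kappa_y$. Since $q=O(\log(2Q\kappa_x))$ and $N\le\kappa_x$, the assumption on $T$ bounds its condition number in $x$ by
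$$2/\mu=4(T+1)a^2G\le Cq^{10}\max\{T^2/N,T\}\le\kappa_x .$$
Moreover, $\sup_yf_1(x^\circ,y)\le-3G/4$ and $f_1(\hat x,y^\circ)\ge-G/4$.

Set $f(x,y)=\frac\ell2s^2f_1(x/s,y/s)$ with $s=R/\|x^\circ\|$. Both $sx^\circ$ and $sy^\circ$ are feasible. The error of the output is at least
$$\ell s^2G/4=\ell\mu R^2/2\ge\mu_xR^2 .$$
Finally, $B\le\frac\ell2(T+1)R+\sqrt2\,\ell R\le3\kappa_x\ell R$. $\square$

## E Proof of Technical Lemmas

### E.1 Proof of Lemma 3.3

In an eigenbasis of $A$, with $\lambda_i=1+A_{ii}$,
$$1-d^2=\prod_i\Big(\frac{2\lambda_i}{1+\lambda_i^2}\Big)^{1/2}\exp\Big(-\frac{a_i^2}{4(1+\lambda_i^2)}\Big).$$
If some $|\lambda_i-1|$ exceeds $1/2$, then $d$ and $\delta$ are both bounded below by a constant. Otherwise $-\log(1-d^2)$ lies between $c\delta^2$ and $C\delta^2$. This proves the first claim.

For $\delta\le1/2$, the function $\Lambda=\log(p'/p)$ is a quadratic polynomial in $\xi$ whose mean and variance are $O(\delta^2)$. Gaussian hypercontractivity states that $\|\Lambda\|_k\le(k-1)\|\Lambda\|_2$ for quadratic polynomials and $k\ge2$. Hence, for $\delta\le c/q$,
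$$\|e^\Lambda-1\|_q\le\sum_{j\ge1}\frac{\|\Lambda\|_{qj}^j}{j!}\le\sum_{j\ge1}(Cq\delta)^j=O(q\delta).\qquad\square$$

### E.2 Proof of Lemma D.2

The function $\mathcal L$ is convex in $\sigma$ and concave in $z$, and (9) is the first-order condition in $\sigma$.

The value $V$ is convex in $X$ because $\max_z\mathcal L$ is jointly convex in $(X,\sigma)$. As a function of $y$, it is the upper Moreau envelope of a $\nu$-strongly concave function, which gives the stated modulus and the gradient $z-y$. Fixing the optimal $\sigma$ gives a smooth majorant of $V(\cdot,y)$ that is tight at $X$, so $\nabla_XV=g$.

For two inputs, put $e=z-y$ and $e'=z'-y'$. Adding the four optimality inequalities gives
$$\langle g-g',b-b'\rangle+\langle e-e',z-z'\rangle\le0 .$$
Since $(\cdot)_+$ is firmly nonexpansive, it follows that
$$\|g-g'\|^2+\|e-e'\|^2\le\langle g-g',X-X'\rangle-\langle e-e',y-y'\rangle .$$
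By Cauchy–Schwarz, the gradient is $1$-Lipschitz. $\square$

### E.3 Proof of Lemma D.3

Put
$$\phi_i(z)=(2-\|z-o_i\|^2/\rho^2)_+,\qquad S_i=\sum_{j\le i}\phi_j^q,\qquad t_i=(1-S_i)_+,$$
with $S_{-1}=0$ and $t_{-1}=1$. Define $w_i=t_{i-1}^3-t_i^3$. The first two properties follow directly from this definition.

Fix a point and a unit direction. The indices with $S_i<1$ form an initial segment $J$. On it, $\phi_i\le1$, and Hölder's inequality gives $\sum_{i\in J}\phi_i^{q-2}\le Z^{2/q}\le2$. Hence
$$\sum_{i\in J}|(\phi_i^q)'|\le Cq/\rho,\qquad\sum_{i\in J}|(\phi_i^q)''|\le Cq^2/\rho^2 .$$
These sums bound the size and the total variation in $i$ of $S_i'$ and $S_i''$ on $J$. The sequence $t_i$ is monotone, lies in $[0,1]$, and vanishes after $J$. Since
$$(t_i^3)'=-3t_i^2S_i',\qquad(t_i^3)''=6t_i(S_i')^2-3t_i^2S_i'',$$
these two sequences have total variation $O(q/\rho)$ and $O(q^2/\rho^2)$. Those total variations are exactly $\sum_i|w_i'|$ and $\sum_i|w_i''|$. $\square$
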